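# Label-adaptive width suffices for the optimization and generalization of implicit neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit neural network computes its features as the fixed point of a weight-tied layer. Gao and Gao (2022b) studied ReLU networks of this kind in which only the implicit layer is trained. They stated a test error of order $B/\sqrt n$ at width $\Omega(n^{10}/\lambda_0^8)$. Here $n$ is the sample size, $\lambda_0$ bounds the spectrum of the initial tangent Gram matrix from below, and $B$ is the kernel norm of the initial residual. This paper proves that bound at width $\tilde O((1+B^2)n^3/\lambda_0^3)$, which is always $\tilde O(n^4/\lambda_0^4)$. If the inputs are $\theta$-separated and the input layer is also ReLU, the width falls to $\tilde O((1+B^2)(\lambda_0^{-3}+n\lambda_0^{-1}\theta^{-4}))$, and the eigenvalue assumption can be proved for Gaussian weights. At constant separation the width is thus $\tilde O(n(1+B^2))$: nearly linear for bounded $B$, and nearly quadratic for arbitrary labels. At the same widths, the truncated squared test error has the faster rate $\tilde O((1+B^2)/n)$. The results cover gradient flow and gradient descent. The main step shows that, on separated data, the part of the Jacobian perturbation that grows with $n$ is linear in the distance from initialization, despite gate switches and weight tying.

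## 1 Introduction

Implicit neural networks (El Ghaoui et al., 2021), and deep equilibrium models in particular (Bai et al., 2019), replace a stack of layers by a fixed-point equation. They can be differentiated without storing intermediate layers. Their analysis is harder than that of feed-forward networks, because the equation must stay solvable during training and the features depend on the matrix that acts on them.

Several works prove global convergence when all layers are trained. Gao et al. (2022) obtain quadratic width for a network whose output also reads the explicit features, and Gao and Gao (2022a) obtain linear width from a special initialization. For Gaussian weights, Ling et al. (2023) require width $\tilde\Omega(n^3/\lambda_*^2)$, where $\lambda_*$ is the least eigenvalue of a limiting feature kernel. Truong (2023) treats other activations. These arguments draw their progress from the output layer. Gao and Gao (2022b) freeze the input and output layers and state convergence at width $\Omega(n^4/(\lambda_0^4\delta))$, with failure probability $\delta$.

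Less is known about test error. Pabbaraju et al. (2021) and Fung and Berkels (2024) bound the generalization gap over classes of implicit networks, without analyzing training. Zhou et al. (2026) obtain optimal regression rates for trained deep ReLU networks, but their layers are independent and their width grows with depth. The closest result is the generalization theorem of Gao and Gao (2022b). It carries the bound of Arora et al. (2019) over to implicit networks at width $\Omega(n^{10}/(\lambda_0^8\delta))$, and we know of no later reduction of this width. Its proof differentiates the Jacobian using $\sigma''=0$, which omits the jumps caused by gate switches. We therefore use none of its estimates.

**Main contribution**: We keep the model, scaling and training objective of Gao and Gao (2022b).

- We prove that gradient flow and gradient descent converge linearly and move a distance of at most $4B$. For inputs at constant separation, width $\tilde O(n(1+B^2))$ suffices (Theorem 3.1 and Proposition 5.1).
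- At the same width, we prove the test error bound $O(B/\sqrt n)$ and a bound $\tilde O(B^2/n)$ for the truncated square loss, each with the usual confidence term (Theorem 4.1). Without separation, $\tilde O(n^4/\lambda_0^4)$ still suffices.
- We verify the eigenvalue condition for Gaussian weights. We also give an example in which width $\tilde O(n)$ yields truncated squared error $\tilde O(1/n)$, with no hypothesis left on the realized initialization (Section 5).

## 2 Preliminaries of Implicit Deep Learning

**Notation**: The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. Fix $n\ge2$ and $\delta\in(0,1/2]$, and put $\tau=\log(mn/\delta)$, where $m$ is the width. The symbols $\tilde O,\tilde\Omega$ hide powers of $\tau$. Positive constants $c,C,C_0,\dots$ depend only on $\gamma_0$ and $\phi$ below. Throughout, $m\ge C\tau^{18}$ with $C$ large.

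For a unit vector $x\in\mathbb R^d$, the network is
$$
f_A(x)=\frac{b^Tz}{\sqrt m},\qquad z=\sigma(h),\qquad h=Vz+\phi(W^Tx),\qquad V=\gamma A^T,\qquad \gamma=\frac{\gamma_0}{\sqrt m}. \tag{1}
$$
Here $\sigma$ is the ReLU, $\phi$ is $1$-Lipschitz and positive somewhere, and $\gamma_0\in(0,1/2)$. The equilibrium exists and is unique when $\|V\|<1$.

The entries of $A_0=A(0)\in\mathbb R^{m\times m}$ and $W=[w_1,\dots,w_m]$ are independent standard Gaussians. The entries of $b$ are independent uniform signs. Section 5.3 treats sub-Gaussian weights. We write $V_0=\gamma A_0^T$ and $q=\gamma_0+1/2$, so that $2\gamma_0<q<1$. All results also hold for the *centered* network $f_A-f_{A_0}$ (Chizat et al., 2019), which has the same derivatives.

The sample $S=\{(x_i,y_i)\}_{i=1}^n$ satisfies $\|x_i\|=1$ and $|y_i|\le1$. It is *$\theta$-separated* if
$$
1-\langle x_i,x_j\rangle^2\ge\theta^2\qquad(i\ne j).
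$$
The value $\theta=0$ is always allowed, with $1/0=\infty$. **Whenever $\theta>0$, we take $\phi=\sigma$.**

Only $A$ is trained, on $L(A)=\frac12\|u(A)-y\|^2$, where $u(A)$ is the vector of predictions. Write $z_i,h_i,\phi_i$ for the vectors in (1) at $x_i$, and $h_{ri}$ for coordinate $r$ of $h_i$. A superscript $0$ denotes the value at $A_0$.

A *gate* $D_i$ at $A$ is a diagonal $0/1$ matrix with entry $1$ where $h_{ri}>0$, entry $0$ where $h_{ri}<0$, and either value where $h_{ri}=0$. A choice of gates defines a Jacobian $J:\mathbb R^{m\times m}\to\mathbb R^n$ by
$$
(J\Gamma)_i=\frac{b^TD_i\dot h_i}{\sqrt m},\qquad \dot h_i=(\mathrm{Id}-VD_i)^{-1}\gamma\Gamma^Tz_i . \tag{2}
$$
The domain carries the Frobenius norm. Along a segment in direction $\Gamma$ on which $\|V\|<1$, both $h_i$ and $u$ are Lipschitz. Differentiating (1) shows that their derivatives are almost everywhere given by (2), with $D_i=\operatorname{diag}1\{h_i>0\}$. Let $D_i^0$ and $J_0$ correspond to this choice at $A_0$, and define
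$$
H(0)=J_0J_0^T,\qquad B^2=(y-u(A_0))^TH(0)^{-1}(y-u(A_0)).
$$

Let $\mathcal J(A)$ be the convex hull of the Jacobians (2). A *gradient flow* is an absolutely continuous solution of
$$
\dot A\in-\mathcal J(A)^T(u(A)-y).
$$
This is the ordinary flow wherever no preactivation vanishes. On $\{\|V\|<1\}$ the right side is upper semicontinuous, with nonempty compact convex values. Solutions therefore exist and can be continued while they stay in a compact subset of that region (Filippov, 1988, §7). *Gradient descent* is the iteration $A_{t+1}=A_t-\eta J^T(u(A_t)-y)$, with any $J\in\mathcal J(A_t)$.

For a distribution $\mathcal D$, the population risk is $R(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y)$. The loss $\ell$ takes values in $[0,1]$, is $1$-Lipschitz in its first argument, and satisfies $\ell(y,y)=0$.

## 3 Optimization

The width we require adapts to the labels through $B$:
$$
m\ge C\tau^{18}(1+B^2)\,\mathcal W,\qquad \mathcal W:=\min\left\{\frac{n^3}{\lambda_0^3},\ \frac1{\lambda_0^3}+\frac{n}{\lambda_0\theta^4}\right\}. \tag{3}
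$$

**Theorem 3.1.** *Fix a $\theta$-separated sample. With probability at least $1-\delta$ over the initialization, the following holds. If $0<\lambda_0\le\min\{1,\lambda_{\min}(H(0))\}$ and (3) is satisfied, then every gradient flow exists for all $t\ge0$, and*

- *$\|A(t)-A_0\|_F\le4B$ and $\|\gamma A(t)\|\le(1+q)/2<1$;*
- *$L(A(t))\le e^{-\lambda_0t}L(A_0)$;*
- *$A(t)$ converges to a matrix $A_\infty$ with $u(A_\infty)=y$.*

*The same holds for gradient descent with $0<\eta\le c/n$, with $(1-\eta\lambda_0)^t$ in place of $e^{-\lambda_0t}$. On the same event, $B^2\le Cn\tau/\lambda_0$, whether or not (3) holds.*

By the last assertion, a width sufficient for all labels is
$$
\tilde O\left(\min\left\{\frac{n^4}{\lambda_0^4},\ \frac n{\lambda_0^4}+\frac{n^2}{\lambda_0^2\theta^4}\right\}\right). \tag{4}
$$

### 3.1 Proof sketch of Theorem 3.1

The main work is to control all Jacobians on the ball $\mathcal B(\rho)=\{A:\|A-A_0\|_F\le\rho\}$.

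**Lemma 3.2.** *Fix $\theta$-separated inputs. With probability at least $1-\delta$, we have $\|V_0\|\le q$, $\|u(A_0)\|_\infty\le C\sqrt\tau$, and all rows of $J_0$ have norm at most $C_0$. On the same event, for all $1\le\rho\le(1-q)\sqrt m$, $A\in\mathcal B(\rho)$ and $J\in\mathcal J(A)$,*
$$
\|J-J_0\|\le C\min\left\{\sqrt{n\tau}\,\epsilon^{1/3},\ \ \tau^3\epsilon^{1/3}+\frac{\tau^6\sqrt n\,\epsilon}{\theta^2}\right\},\qquad \epsilon:=\frac\rho{\sqrt m}. \tag{5}
$$

The first bound has the exponent $1/3$ familiar from feed-forward ReLU networks (Allen-Zhu et al., 2019; Oymak and Soltanolkotabi, 2020). It allows the worst pattern of gate switches at every input at once. The second bound shows that this cannot happen on separated data. It has three ingredients.

1. A small-ball estimate shows that preactivations near zero are spread over neurons and inputs as if they were independent.
2. A maximal inequality shows that, within a group of inputs, all preactivation changes are dominated coordinatewise by one vector of norm $\tilde O(\rho)$.
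3. Both facts hold for all small groups simultaneously. For a unit direction $\Gamma$, we apply them to the $k$ largest entries of $|(J-J_0)\Gamma|$. The $k$-th largest is then $\tilde O(k^{-2/3}\epsilon^{1/3}+\epsilon/\theta^2)$, and the squares of the first term are summable.

Condition (3) makes (5) at most $\sqrt{\lambda_0}/8$ for $\rho=5B+1$, which gives linear convergence inside $\mathcal B(\rho)$. While the residual exceeds $\sqrt{\lambda_0}B$, the trajectory approaches the nearest interpolant of the linearized network. This comparison with a reference point follows Cao and Gu (2019) and Ji and Telgarsky (2020). The rest of the path has length at most $2B$. Appendices B and C contain the full proofs.

## 4 Generalization

We now draw $S$ i.i.d. from $\mathcal D$ and let $f_\infty$ be the network at the end of training.

**Theorem 4.1.** *Suppose $S$ is $\theta$-separated with probability at least $1-\delta$. With probability at least $1-8\delta$ over $S$ and the initialization, the following holds. If $0<\lambda_0\le\min\{1,\lambda_{\min}(H(0))\}$ and (3) is satisfied, then every limit of gradient flow, or of gradient descent with $0<\eta\le c/n$, satisfies*
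$$
R(f_\infty)\le C\sqrt{\frac{(y-u(A_0))^TH(0)^{-1}(y-u(A_0))}{n}}+C\sqrt{\frac{\log(1/\delta)}n} \tag{6}
$$
*and*
$$
\mathbb E_{\mathcal D}\min\{1,(f_\infty(x)-y)^2\}\le C\,\frac{(1+B^2)\log^3n+\log(1/\delta)}{n}. \tag{7}
$$

Inequality (6) is the bound of Gao and Gao (2022b), now at the width (3), and hence at the width (4). For the truncated square loss their bound has order $B/\sqrt n$, and (7) squares this rate up to logarithms.

As in their theorem, $B$ includes the random initial predictions, and the bounds are informative only when $B^2\ll n$. Centering removes this contribution and gives $B^2=y^TH(0)^{-1}y$.

### 4.1 Proof sketch of Theorem 4.1

We compare $f_\infty$ with its linearization at $A_0$ in mean square. By Lemma 3.2, the *sum* of the squared linearization errors over the sample is $O(1+B^2)$. The lemma is uniform over the ball, so it applies equally to a second, independent sample. This bounds the truncated mean squared linearization error under $\mathcal D$ by $O((1+B^2)/n)$.

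The linearization is a linear predictor of norm at most $4B$ that nearly fits the data. Rademacher complexity then gives (6), and the bound of Srebro et al. (2010) for smooth losses gives (7). See Appendix D.

## 5 Discussion on initialization

Gao and Gao (2022b) assume that $\lambda_{\min}(H(0))\ge\lambda_0$ with probability one. For Gaussian $W$ and $\phi=\sigma$ this cannot hold, since $\phi_1=0$ with positive probability. Our theorems need the inequality only for the realized initialization, and we now verify it. Proofs for this section are in Appendix E.

### 5.1 A lower bound on $\lambda_{\min}(H(0))$

**Proposition 5.1.** *Let the inputs be $\theta$-separated with $\theta>0$, and let $m\ge C\tau^4n/\theta^4$. With probability at least $1-\delta$, we have $\lambda_{\min}(H(0))\ge c\,\theta^8/\tau^4$.*

Karhadkar et al. (2024) prove bounds of this type for feed-forward networks. With Proposition 5.1, Theorems 3.1 and 4.1 need no eigenvalue assumption once
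$$
m=\tilde\Omega\big((1+B^2)(\theta^{-24}+n\theta^{-12})\big).
$$
For example, uniform inputs on the sphere in dimension $d\ge C\log(n/\delta)$ are $\frac12$-separated with probability $1-\delta$. The required width is then $\tilde O(n(1+B^2))$, which is $\tilde O(n^2)$ for all labels.

### 5.2 A generalization bound independent of initialization

**Corollary 5.2.** *Suppose $y=\langle x_*,x\rangle$ with $\|x_*\|\le1$, and $S$ is $\theta$-separated with probability at least $1-\delta$, where $\theta>0$. Train the centered network at width $m\ge C\tau^{30}(\theta^{-24}+n\theta^{-12})$. With probability at least $1-10\delta$, training converges to zero loss and*
$$
\mathbb E_{\mathcal D}\min\{1,(f_\infty(x)-y)^2\}\le C\,\frac{\log^3n+\log(1/\delta)}n .
$$

### 5.3 Sub-Gaussian weights

The branch of (3) that needs no separation extends beyond Gaussian weights, at the price of polynomial dependence on $\delta$.

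**Proposition 5.3.** *Let the entries of $A_0$ and $W$ be independent and centered, with unit variance and sub-Gaussian norm at most $K_0$. Suppose $\mathbb E\,\sigma(\phi(w_r^Tx))^2\ge c_0>0$ for all $r$ and all unit $x$, and let $\gamma_0$ be sufficiently small in terms of $K_0$. Then Theorems 3.1 and 4.1 hold with $\theta=0$, $q=1/4$ and $\mathcal W=n^3/(\lambda_0^3\delta^2)$. The constants may also depend on $K_0$ and $c_0$.*

## 6 Conclusion

When only the implicit layer is trained, convergence and generalization hold at one common width. This width is $\tilde O(n^4/\lambda_0^4)$ in general and $\tilde O(n(1+B^2))$ for inputs at constant separation, and it also supports a fast rate for the truncated square loss. We have not optimized the powers of $\theta$ and $\tau$, and we prove no matching lower bound. Whether the product $nB^2$ can be replaced by $n+B^2$ is left open.

## A Useful mathematical lemmas

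Besides the Hoeffding and Bernstein inequalities, we use the following facts (Vershynin, 2018).

- A standard Gaussian $k\times N$ matrix has norm at most $\sqrt k+\sqrt N+t$ with probability at least $1-2e^{-ct^2}$.
- A $1$-Lipschitz function of a standard Gaussian vector is within $t$ of its mean with probability at least $1-2e^{-ct^2}$.
- (Hanson–Wright) For uniform signs $b\in\mathbb R^m$ and $\|M\|\le C$, we have $\mathbb P(|b^TMb-\operatorname{tr}M|>t)\le2e^{-c\min\{t^2/m,\,t\}}$.

The next lemma is the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Ling et al. (2023) use a version of it for equilibrium models.

**Lemma A.1 (Adaptive queries).** *Let $G$ be a standard Gaussian $m\times m$ matrix independent of $W$. Let $o_1,\dots,o_N$, with $N\le m$, be vectors such that $o_t$ is a measurable function of $W,Go_1,\dots,Go_{t-1}$. There is a random $Q\in\mathbb R^{m\times N}$ with orthonormal columns, whose range contains every $o_t$, such that $\Xi=GQ$ is standard Gaussian and independent of $W$.*

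*Proof.* Build the columns $Q_t$ by Gram–Schmidt. When $o_t$ lies in the span already built, choose a new orthogonal unit vector by a fixed rule. By induction, given $W,GQ_1,\dots,GQ_{t-1}$, the vector $Q_t$ is determined, and $G$ is standard Gaussian on the orthogonal complement of $Q_1,\dots,Q_{t-1}$. Hence $GQ_t$ is conditionally standard Gaussian and independent of the restriction of $G$ to the next complement. ∎

We denote the rows of $\Xi$ by $\xi_r$.

**Lemma A.2 (Linear predictors).** *Fix a function $f_0$, a feature map with $\|\Psi(x)\|\le C_0$, and $\rho\ge1$. Put $\bar\ell(t)=t^2/(1+t^2)$, and let $\hat{\mathbb E}$ be the sample mean. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f=f_0+\langle\Psi,\Theta\rangle$ with $\|\Theta\|\le\rho$:*
$$
R(f)\le\hat{\mathbb E}\,\ell(f(x),y)+C\frac{\rho+\sqrt{\log(1/\delta)}}{\sqrt n},
$$
$$
\mathbb E\,\bar\ell(f(x)-y)\le2\hat{\mathbb E}\,\bar\ell(f(x)-y)+C\frac{\rho^2\log^3n+\log(1/\delta)}n .
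$$

The class has Rademacher complexity at most $C_0\rho/\sqrt n$ on every sample. The first inequality is thus the standard Rademacher bound with contraction (Mohri et al., 2018). The second is Theorem 1 of Srebro et al. (2010) for the bounded, nonnegative, $2$-smooth loss $\bar\ell$, followed by the arithmetic–geometric mean inequality.

**Lemma A.3.** *If $X_1,\dots,X_n\ge0$ are i.i.d., $t>0$ and $\mathbb P(\sum_iX_i\le t)\ge1/2$, then $\mathbb E\min\{X_1,t\}\le4t/n$.*

*Proof.* We have $(2e)^{-1}\le(\mathbb Ee^{-X_1/t})^n\le\exp(-n\,\mathbb E[1-e^{-X_1/t}])$. Now use $1-e^{-x}\ge\frac12\min\{x,1\}$ and $2\log(2e)\le4$. ∎

## B Proof of Lemma 3.2

We write "w.h.p." for "outside an event of probability at most $C\delta/m$". Only a bounded number of such events occur, so their union has probability at most $\delta$. Once a statement has been shown to hold w.h.p., we work on the event where it holds.

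### B.1 Initial estimates

By Appendix A and Bernstein's inequality, w.h.p.
$$
\|V_0\|\le q,\qquad\|\phi_i\|\le C\sqrt m,\qquad\|\sigma(\phi_i)\|\ge c\sqrt m\qquad(i\in[n]). \tag{8}
$$
Let $\rho\le(1-q)\sqrt m$. On $\mathcal B(\rho)$ we then have $\|V-V_0\|_F\le(1-q)/2$ and $\|V\|\le(1+q)/2$. Equation (1) and the identity $h_i-h_i^0=V(z_i-z_i^0)+(V-V_0)z_i^0$ give
$$
\|z_i\|\le C\sqrt m,\qquad\|z_i-z_i^0\|\le\|h_i-h_i^0\|\le C\rho,\qquad\|\dot h_i\|\le C\|\Gamma\|_F. \tag{9}
$$
In particular, every row of every Jacobian on the ball has norm at most $C_0$. Squaring $\|z_i^0-\sigma(\phi_i)\|\le\|z_i^0\|$ gives
$$
2\langle z_i^0,\sigma(\phi_i)\rangle\ge\|\sigma(\phi_i)\|^2,\qquad\text{and hence}\qquad s_i:=\gamma\|z_i^0\|\in[c,C]. \tag{10}
$$

Define $p_i^T=b^T(\mathrm{Id}-D_i^0V_0)^{-1}$ and $g_i=D_i^0p_i$. Since $D(\mathrm{Id}-VD)^{-1}=(\mathrm{Id}-DV)^{-1}D$,
$$
(J_0\Gamma)_i=\frac{\gamma_0}m(z_i^0)^T\Gamma g_i. \tag{11}
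$$
The vector $b$ is independent of $(A_0,W)$. Hoeffding's inequality therefore gives, w.h.p.,
$$
\max_i\|p_i\|_\infty\le C\sqrt\tau,\qquad\|u(A_0)\|_\infty\le C\sqrt\tau. \tag{12}
$$

### B.2 Preactivations near zero

Let $I\subset[n]$, let $Y\in\mathbb R^{m\times I}$ depend only on $W$, and let $\kappa\in(0,1]$. Let $Z_I$ have columns $z_i^0$, $i\in I$. Call $I$ *resolved* by $(Y,\kappa)$ if $\|V_0\|\le q$, $\|Y\|\le2$, and
$$
Y^TZ_I/\sqrt m=\Lambda+P,\qquad\Lambda\succeq\kappa\,\mathrm{Id}\text{ diagonal},\qquad\|P\|\le(1-q)\kappa/4 .
$$

**Lemma B.1.** *For every nonempty $E\subset[m]\times I$ and $s>0$,*
$$
\mathbb P\big(I\text{ is resolved and }|h^0_{ri}|\le s\text{ for all }(r,i)\in E\big)\le(Cs/\kappa)^{|E|}.
$$

*Proof.* Condition on $W$. We may assume that $Y$ has full column rank and $\|Y\|\le2$, since otherwise the event is empty. The space $\mathcal S=\{TY^T:T\in\mathbb R^{m\times I}\text{ supported on }E\}$ then has dimension $|E|$.

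Take two values of $A_0^T$ in the event whose difference is $TY^T\in\mathcal S$. Denote the associated quantities by $V,h_i,z_i$ and $V',h_i',z_i'$. We can write $z_i'-z_i=\bar D_i(h_i'-h_i)$, with $\bar D_i$ diagonal and with entries in $[0,1]$. Put $M_i=(\mathrm{Id}-V'\bar D_i)^{-1}$, and let a subscript $i$ on $T$ or $TP$ denote a column. Then
$$
h_i'-h_i=M_i(V'-V)z_i=\gamma_0M_i\big(\Lambda_{ii}T_i+(TP)_i\big).
$$
For every vector $t$ we have $\|M_it-t\|\le\|M_it\|$, and hence $\langle t,M_it\rangle\ge\|t\|^2/2$. Also $\|M_i\|\le1/(1-q)$. Since $T$ is supported on $E$,
$$
2s\sqrt{|E|}\,\|T\|_F\ge\sum_{i\in I}\langle T_i,h_i'-h_i\rangle\ge\gamma_0\Big(\frac\kappa2-\frac{\|P\|}{1-q}\Big)\|T\|_F^2\ge\frac{\gamma_0\kappa}4\|T\|_F^2 .
$$
Thus each slice of the event parallel to $\mathcal S$ lies in a ball of radius $Cs\sqrt{|E|}/\kappa$. In dimension $|E|$, such a ball has volume at most $(Cs/\kappa)^{|E|}$, and the standard Gaussian density is at most one. Integrating over $\mathcal S^\perp$ proves the claim. ∎

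Fix $\Omega\subset[m]\times I$ and a positive integer $j\ge C'|\Omega|s/\kappa$, with $C'$ large. A union bound gives
$$
\mathbb P\big(I\text{ is resolved and }\#\{(r,i)\in\Omega:|h_{ri}^0|\le s\}\ge j\big)\le\binom{|\Omega|}j(Cs/\kappa)^j\le2^{-j}. \tag{13}
$$

By (8) and (10), each singleton $\{i\}$ is resolved by $Y=\sigma(\phi_i)/\|\sigma(\phi_i)\|$ and a constant $\kappa$. Apply Lemma B.1 to single entries, and (13) to $\Omega=[m]\times\{i\}$ at dyadic scales $s\in[1/m,1]$. We find that w.h.p.
$$
\min_{r,i}|h_{ri}^0|\ge e^{-3\tau},\qquad\#\{r:|h_{ri}^0|\le s\}\le C(ms+\tau)\quad(i\in[n],\ s>0). \tag{14}
$$

Consider the forward iteration $z_i^{[0]}=0$, $h_i^{[t]}=V_0z_i^{[t]}+\phi_i$, $z_i^{[t+1]}=\sigma(h_i^{[t]})$. Take $K=\lceil C\tau\rceil$ so large that, on (8), $z_i^{[K]}$ and $h_i^{[K]}$ are within $e^{-4\tau}$ of their limits. Then (14) gives
$$
\tilde D_i:=\operatorname{diag}1\{h_i^{[K]}>0\}=D_i^0 . \tag{15}
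$$
Computing $\tilde D_i$ takes $K$ adaptive queries to $G=A_0^T$.

### B.3 Test vectors for separated inputs

In this subsection $\phi=\sigma$. With $\zeta\sim\mathcal N(0,1)$, set
$$
\psi_s(t)=\mathbb E\,\sigma(s\zeta+\sigma(t)),\qquad\chi_s(t)=\mathbb P(s\zeta+\sigma(t)>0).
$$
Both are $C$-Lipschitz in $s\in[c,C]$, uniformly in $t$. For $\beta:\mathbb R^d\to\mathbb R$, write $\vec\beta=(\beta(w_r))_{r\le m}$. Expectations below are over a fresh $w\sim\mathcal N(0,\mathrm{Id})$.

**Lemma B.2.** *Fix at most $n$ functions $\beta$ such that $\beta(w)$ has sub-Gaussian norm at most $C$. W.h.p., for each of them and every $i$,*
$$
\tfrac1m\langle\vec\beta,z_i^0\rangle=\mathbb E[\beta(w)\psi_{s_i}(w^Tx_i)]+O(\tau/\sqrt m).
$$
*For those with $|\beta|\le1$, we also have*
$$
\tfrac1m\langle b\odot\vec\beta,g_i\rangle=\mathbb E[\beta(w)\chi_{s_i}(w^Tx_i)]+O(\tau/\sqrt m).
$$

*Proof.* Apply Lemma A.1 to the forward iteration at $x_i$. It gives $h_{ri}^{[K]}=\langle\xi_r,\mu\rangle+\phi_{ri}$, where $\mu=\gamma Q^Tz_i^{[K]}\in\mathbb R^K$ satisfies $|\|\mu\|-s_i|\le1/m$. The pairs $(\xi_r,w_r)$ are i.i.d. standard Gaussian. W.h.p., $\max_r\|\xi_r\|\le C\sqrt\tau$ for every $i$, and $\|\vec\beta\|\le C\sqrt m$ for every $\beta$.

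Fix a $1/m$-net of the ball of radius $C$ in $\mathbb R^K$, of size at most $e^{C\tau^2}$. For each net point $\mu'$ and each $F\in\{\sigma,1_{(0,\infty)}\}$, consider
$$
\frac1m\sum_r\beta(w_r)F(\langle\xi_r,\mu'\rangle+\phi_{ri}).
$$
By Bernstein's inequality, w.h.p. all these averages are within $C\tau/\sqrt m$ of their means.

For the net point nearest to $\mu$, each argument of $F$ is within $m^{-1/2}$ of $h_{ri}^0$. Replacing the arguments by $h_{ri}^0$ changes the average by $O(m^{-1/2})$. For $\sigma$ this follows from the Lipschitz property, and for the indicator it follows from (14). Replacing $\|\mu'\|$ by $s_i$ changes the mean by $O(1/m)$. This proves the first claim. It also proves the second with $\frac1m\sum_r\beta(w_r)(D_i^0)_{rr}$ on the left.

Now $\langle b\odot\vec\beta,g_i\rangle=b^TM\operatorname{diag}(\vec\beta)b$, where $M=D_i^0(\mathrm{Id}-V_0D_i^0)^{-1}$. By Hanson–Wright, this equals $\sum_r\beta(w_r)M_{rr}+O(\sqrt{m\tau})$ w.h.p.

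To estimate $M_{rr}$, fix $(r,i)$ and follow the forward queries by the iteration $o^{[0]}=0$, $o^{[t+1]}=\mathbf e_r+V_0\tilde D_io^{[t]}$. Lemma A.1 with $2K$ queries gives
$$
|o_r^{[K]}-1|\le\gamma\|\xi_r\|\,\|o^{[K-1]}\|\le C\sqrt{\tau/m},
$$
w.h.p. for all $(r,i)$. By (15) and geometric convergence of the iteration, $M_{rr}=(D_i^0)_{rr}+O(\sqrt{\tau/m})$. ∎

For $\theta>0$ and a large constant $C_1$, define
$$
\omega=C_1\sqrt\tau/\theta,\qquad\beta_j(w)=-\cos(\omega w^Tx_j),\qquad v_j=\vec\beta_j/\sqrt m .
$$
Then $\|v_j\|\le1$, and $v_j$ depends only on $W$.

**Lemma B.3.** *Let the inputs be $\theta$-separated, and put $\kappa=c\theta^2/\tau$ with $c$ small. W.h.p.:*

1. *For $i\ne j$, the numbers $\langle v_j,z_i^0\rangle/\sqrt m$, $\langle b\odot v_j,g_i\rangle/\sqrt m$ and $\langle v_j,v_i\rangle$ are $O(\tau/\sqrt m)$. For $i=j$, the first two are at least $2\kappa-C\tau/\sqrt m$.*
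2. *For all $I$ with $|I|\le c'\kappa\sqrt m/\tau$, all $U\subset[m]$ and all $s\ge1/m$,*
$$
\#\{(r,i)\in U\times I:|h_{ri}^0|\le s\}\le C\big(|U||I|s/\kappa+(|U|+|I|)\tau\big). \tag{16}
$$

*Proof.* For $i\ne j$, the conditional variance of $w^Tx_j$ given $w^Tx_i$ is at least $\theta^2$. Hence
$$
|\mathbb E[\beta_j(w)\mid w^Tx_i]|\le e^{-\omega^2\theta^2/2}\le1/m.
$$
The off-diagonal bounds follow from Lemma B.2 and, for $\langle v_j,v_i\rangle$, from Hoeffding's inequality.

For the diagonal, let $F\in\{\psi_s,\chi_s\}$ with $s\in[c,C]$, and let $\varphi$ be the standard normal density. The function $F$ is constant on $(-\infty,0]$. On $[0,\infty)$ it is smooth, with right derivative $1/2$ or $\varphi(0)/s$ at zero. So $F_0=(F-F(0))\varphi$ satisfies $F_0'(0+)\ge c$ and $\int_0^\infty|F_0'''|\le C$. Three integrations by parts give
$$
-\mathbb E[\cos(\omega\zeta)F(\zeta)]=\frac{F_0'(0+)}{\omega^2}-\frac1{\omega^3}\int_0^\infty F_0'''(t)\sin(\omega t)\,dt-F(0)e^{-\omega^2/2}\ge\frac c{\omega^2}.
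$$
Together with Lemma B.2, this proves part 1.

By part 1 and the row and column sum bound on the operator norm, every $I$ in part 2 is resolved by $Y=(v_j)_{j\in I}$ and $\kappa$. Apply (13) with $\Omega=U\times I$, taking $j$ to be the right side of (16), rounded up. There are at most $e^{(|U|+|I|)\tau}$ pairs $(U,I)$ of given sizes. A union bound over these pairs, their sizes, and dyadic $s\in[1/m,1]$ proves (16), after doubling $C$. For $s>1$ it is trivial. ∎

Property (16) is a discrepancy bound of the kind used for random graphs by Friedman et al. (1989).

### B.4 A maximal inequality

For a family $o=(o_i)_{i\in I}$ of vectors in $\mathbb R^m$, define the norm
$$
\|o\|_I=\Big(\sum_r\max_{i\in I}o_{ri}^2\Big)^{1/2}.
$$

**Lemma B.4.** *W.h.p. the following holds for every $I$ with $|I|\le\sqrt m$, and every family $(D_i)_{i\in I}$ of diagonal $0/1$ matrices that differs from $(D_i^0)_{i\in I}$ in at most $m$ entries in total. For all matrices $M$ and vectors $o_i$,*
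$$
\big\|\big((\mathrm{Id}-V_0D_i)^{-1}Mo_i\big)_{i\in I}\big\|_I\le C\sqrt\tau\,\|M\|_F\max_i\|o_i\| .
$$

*Proof.* Put $T_i=(\mathrm{Id}-V_0D_i)^{-1}$. By Cauchy–Schwarz, $(T_iMo_i)_r^2\le\|o_i\|^2\sum_l(T_iM\mathbf e_l)_r^2$. It therefore suffices to show that $\|(T_iv)_i\|_I\le C\sqrt\tau$ for all unit vectors $v$. The left side is a norm in $v$, so we may restrict $v$ to a $1/2$-net of size $5^m$.

Fix such a $v$, a set $I$ of size $k\le\sqrt m$, a set of at most $m$ positions in $[m]\times I$, and a map $\iota:[m]\to I$. There are at most $e^{Cm\tau}$ choices in all. Let $D_i$ be $\tilde D_i$ switched at the chosen positions.

Run the forward iteration for each $i\in I$, followed by $o_i^{[0]}=0$, $o_i^{[t+1]}=v+V_0D_io_i^{[t]}$. This uses $N=2kK\le m$ queries. By Lemma A.1, $o_i^{[K]}=v+\gamma\Xi\mu_i$ for some vectors $\mu_i$. On (8) we have $\|\mu_i\|\le C$ and $\|o_i^{[K]}-T_iv\|\le1/m$.

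Let $\Xi_i$ consist of the rows of $\Xi$ indexed by $\iota^{-1}(i)$. On (8),
$$
\Big(\sum_r(T_{\iota(r)}v)_r^2\Big)^{1/2}\le2+C\gamma\,\Phi(\Xi),\qquad\Phi(\Xi):=\Big(\sum_{i\in I}\|\Xi_i\|^2\Big)^{1/2}.
$$
The function $\Phi$ is $1$-Lipschitz, and $\mathbb E\Phi^2\le C(m+kN)\le Cm\tau$. For any prescribed $C'$, Gaussian concentration gives $\Phi\le C\sqrt{m\tau}$ outside an event of probability $e^{-C'm\tau}$. Take a union bound over all choices, use (15), and let $\iota(r)$ attain the maximum in coordinate $r$. ∎

### B.5 Completion of the proof

Fix $\rho$, $A\in\mathcal B(\rho)$ and $\Gamma$ with $\|\Gamma\|_F=1$. By convexity we may assume that $J$ comes from gates $D_i$. Put $\Delta=(J-J_0)\Gamma$.

**Step 1: one input.** Equation (2) implies
$$
(\mathrm{Id}-D_i^0V_0)D_i\dot h_i=D_i^0\big(\gamma\Gamma^Tz_i+(V-V_0)D_i\dot h_i\big)+(D_i-D_i^0)\dot h_i .
$$
Multiplying by $p_i^T$ and using (11), we obtain
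$$
\sqrt m\,\Delta_i=g_i^T\big(\gamma\Gamma^T(z_i-z_i^0)+(V-V_0)D_i\dot h_i\big)+p_i^T(D_i-D_i^0)\dot h_i .
$$
A gate can change only where $|h_{ri}^0|\le|h_{ri}-h_{ri}^0|$. By (9), (12) and $\|g_i\|\le C\sqrt m$,
$$
|\Delta_i|\le C\epsilon+C\sqrt{\tau/m}\sum_r|\dot h_{ri}|\,1\{|h_{ri}^0|\le|h_{ri}-h_{ri}^0|\}. \tag{17}
$$

Let $|I|=k\le\sqrt m$, and let $a\in[0,\infty)^m$ satisfy $\|a\|\le\alpha$ with $1\le\alpha\le m$. Define
$$
n_r=\#\{i\in I:|h_{ri}^0|\le a_r\},\qquad U=\{r:n_r\ge1\}.
$$
For $s\ge\tau/m$, (14) gives $|U|\le Ckms+\alpha^2/s^2$. The choice $s=(\alpha^2/(km))^{1/3}\ge m^{-1/2}$ yields
$$
|U|\le C(km\alpha)^{2/3}. \tag{18}
$$
Take $I=\{i\}$, $a=|h_i-h_i^0|$ and $\alpha=C\rho$. Cauchy–Schwarz in (17) gives $|\Delta_i|\le C\sqrt\tau\epsilon^{1/3}$. This proves the first bound in (5).

**Step 2: counting within a group.** Now let $\theta>0$, take $\kappa$ from Lemma B.3, and put $k_*=\kappa/(\tau^3\epsilon)$. If $k_*<1$, the second bound in (5) follows from $|\Delta_i|\le2C_0$.

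Otherwise, let $|I|=k\le k_*$. Since $\rho\ge1$, both (16) and Lemma B.4 apply to $I$. To bound sums of the $n_r$ we may assume $a_r\ge1/m$ for all $r$, at the cost of doubling $\alpha$. Split $U$ into the $O(\tau)$ nonempty dyadic classes $U_s=\{r\in U:s/2<a_r\le s\}$. These satisfy
$$
\sum_ss|U_s|\le C\alpha\sqrt{|U|},\qquad\sum_ss^2|U_s|\le C\alpha^2,\qquad\sum_ss\le C\alpha .
$$
Applying (16) to each class and using (18) gives
$$
\sum_rn_r\le C\big(k\alpha\sqrt m/\kappa+\tau(km\alpha)^{2/3}+k\tau^2\big), \tag{19}
$$
$$
\sum_ra_rn_r\le C\big(k\alpha^2/\kappa+\tau\alpha(km\alpha)^{1/3}+k\tau\alpha\big). \tag{20}
$$
From now on $\alpha=2C_2\sqrt\tau\rho$, with $C_2\ge1$ fixed in the next step. Then $k\alpha\le2C_2\kappa\sqrt m\,\tau^{-5/2}$. The right side of (19) is thus at most $Cm\tau^{-2/3}$, which is at most $m$ because $\tau\ge\log m$ is large.

**Step 3: a common bound on the preactivation changes.** Consider any point of $\mathcal B(\rho)$ at which $\|h-h^0\|_I\le\alpha$. By (19) with $a_r=\max_{i\in I}|h_{ri}-h^0_{ri}|$, its gates on $I$ differ from the initial ones in at most $m$ entries. For any unit direction $\Gamma'$, the corresponding vectors in (2) satisfy
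$$
\dot h_i=(\mathrm{Id}-V_0D_i)^{-1}\big(\gamma\Gamma'^Tz_i+(V-V_0)D_i\dot h_i\big).
$$
Apply Lemma B.4 to the two terms, with $M=\gamma\Gamma'^T$ and $M=V-V_0$. By (9), $\|\dot h\|_I\le C_2\sqrt\tau$, where $C_2$ depends only on the constants in that lemma and in (9).

Now travel along the segment from $A_0$ to $A$. Until $\|h-h^0\|_I$ first reaches $\alpha$, integration of this derivative bound gives $\|h-h^0\|_I\le C_2\sqrt\tau\rho=\alpha/2$. By continuity, $\alpha$ is never reached. At $A$, and for our direction $\Gamma$, we conclude that
$$
\|h-h^0\|_I\le\alpha/2,\qquad\rho\|\dot h\|_I\le\alpha/2 .
$$

**Step 4: order statistics.** Set $a_r=\max_{i\in I}|h_{ri}-h_{ri}^0|+\rho\max_{i\in I}|\dot h_{ri}|$, so that $\|a\|\le\alpha$. By (17) and (20),
$$
\frac1k\sum_{i\in I}|\Delta_i|\le C\epsilon+\frac{C\sqrt\tau}{k\rho\sqrt m}\sum_ra_rn_r\le C\tau^3\Big(\frac\epsilon\kappa+k^{-2/3}\epsilon^{1/3}\Big).
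$$
Let $I$ index the $k$ largest values of $|\Delta_i|$. The right side then bounds the $k$-th largest value, for every $k\le\min\{n,k_*\}$. Any remaining values are at most the bound for $k=\lfloor k_*\rfloor$, which is at most $C\tau^5\epsilon/\kappa$. Since $\sum_kk^{-4/3}<\infty$,
$$
\|\Delta\|\le C\tau^3\epsilon^{1/3}+C\tau^5\sqrt n\,\epsilon/\kappa .
$$
This is the second bound in (5). None of the events used depends on $\rho$, $A$ or $\Gamma$. ∎

## C Proof of Theorem 3.1

Work on the event of Lemma 3.2. The bound on $u(A_0)$ gives $B^2\le Cn\tau/\lambda_0$.

Put $\rho=5B+1$ and $\nu=\sqrt{\lambda_0}/8$. By (3), $\rho\le(1-q)\sqrt m$ and the right side of (5) is at most $\nu$. Integrating along segments gives
$$
\|u(A')-u(A)-J_0(A'-A)\|\le\nu\|A'-A\|_F\qquad(A,A'\in\mathcal B(\rho)). \tag{21}
$$
For $A\in\mathcal B(\rho)$ and $J\in\mathcal J(A)$, write $e=u(A)-y$ and $G=J^Te$. Then
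$$
\|G\|_F\ge\tfrac78\sqrt{\lambda_0}\|e\|,\qquad2\nu\|e\|\le\tfrac27\|G\|_F. \tag{22}
$$

Let $A^*=A_0+J_0^TH(0)^{-1}(y-u(A_0))$, so that $\|A^*-A_0\|_F=B$. If $\|A-A^*\|_F\le2B$, then (21) gives
$$
\|J(A-A^*)-e\|\le\nu\big(\|A-A^*\|_F+\|A-A_0\|_F\big)\le5\nu B.
$$
Consequently,
$$
\|A-A^*\|_F\le2B\ \text{ and }\ \|e\|\ge\sqrt{\lambda_0}B\quad\Longrightarrow\quad\langle G,A-A^*\rangle\ge\tfrac38\|e\|^2. \tag{23}
$$

**Gradient flow.** While the flow is in $\mathcal B(\rho)$, we have $\dot A=-G$, and (21) gives $\|\dot e+JG\|\le2\nu\|G\|_F$ almost everywhere. By (22),
$$
\frac d{dt}\|e\|^2\le-\frac{10}7\|G\|_F^2\le-\lambda_0\|e\|^2 .
$$
When $e\ne0$, the same inequalities give $\frac d{dt}\|e\|\le-\frac12\sqrt{\lambda_0}\|\dot A\|_F$. Once $e=0$, the flow is constant.

By (23), $\|A-A^*\|_F\le B$ up to the first time at which $\|e\|\le\sqrt{\lambda_0}B$. After that time, the path has length at most $2B$. Hence $\|A(t)-A_0\|_F\le4B<\rho$, and the flow never leaves the ball. It therefore exists for all time. Its tail has finite length, so it converges, and the limit has zero residual.

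**Gradient descent.** Since $\|J\|\le C_0\sqrt n$, we can choose $c$ so that $\eta(\|J\|+2\nu)^2\le1/12$ and $\eta\|J\|\le1$. Whenever $A$ and $A_+=A-\eta G$ both lie in the ball, (21) and (22) give
$$
\|e_+\|^2\le\|e\|^2-\tfrac{10}7\eta\|G\|_F^2+\tfrac1{12}\eta\|G\|_F^2\le\|e\|^2-\tfrac43\eta\|G\|_F^2 .
$$
Using (22) again,
$$
\|e_+\|^2\le(1-\eta\lambda_0)\|e\|^2,\qquad\|e\|-\|e_+\|\ge\tfrac12\sqrt{\lambda_0}\|A_+-A\|_F. \tag{24}
$$

We check by induction that the iterates stay in the ball. While $\|e\|>\sqrt{\lambda_0}B$, (23) gives
$$
\|A_+-A^*\|_F^2\le\|A-A^*\|_F^2-\big(\tfrac34-\tfrac1{12}\big)\eta\|e\|^2\le B^2 .
$$
Afterwards, each step has length at most $\eta\|J\|\sqrt{\lambda_0}B\le B$. A step from $\mathcal B(4B)$ thus lands in $\mathcal B(\rho)$, and (24) applies. Summing (24) bounds the total length of these later steps by $2B$. The new iterate therefore lies in $\mathcal B(4B)$, which closes the induction and proves convergence. ∎

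## D Proof of Theorem 4.1

Call a sample *good* for an initialization if the conclusions of Lemma 3.2 hold for it. The sample $S$ is good with probability at least $1-2\delta$. By Markov's inequality, with probability at least $1-4\delta$ over the initialization, an independent sample $S'$ is good with conditional probability at least $1/2$.

Fix the initialization, and let $f_0$ be the initial predictor. Let $\Psi(x)$ be the row of $J_0$ associated with the input $x$ if its norm is at most $C_0$, and zero otherwise. Apply Lemma A.2 with radius $2^j$ and failure probability $\delta2^{-j-1}$ for each $j\ge0$. Outside an event of probability $2\delta$, both of its inequalities then hold for all $\rho\ge1$ simultaneously, with a larger $C$. The events excluded so far have total probability at most $8\delta$.

Assume the hypotheses of the theorem. Put $\rho=5B+1$ and
$$
\hat f=f_0+\langle\Psi,A_\infty-A_0\rangle .
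$$
By Appendix C, $\|A_\infty-A_0\|_F\le\rho$. By (3), the right side of (5) is at most one at this radius. Integration along the segment from $A_0$ to $A_\infty$ shows that *every* good sample $(x_i')$ satisfies
$$
\sum_{i=1}^n\big(f_\infty(x_i')-\hat f(x_i')\big)^2\le\rho^2 .
$$
For $S$, interpolation gives $\hat{\mathbb E}(\hat f(x)-y)^2\le\rho^2/n$. For $S'$, hold the initialization, $S$ and $A_\infty$ fixed, and apply Lemma A.3 with $t=\rho^2\ge1$. This gives
$$
\mathbb E_{\mathcal D}\min\{1,(f_\infty(x)-\hat f(x))^2\}\le4\rho^2/n. \tag{25}
$$

By Cauchy–Schwarz, $\hat{\mathbb E}\,\ell(\hat f(x),y)\le\rho/\sqrt n$ and $R(f_\infty)\le R(\hat f)+2\rho/\sqrt n$. The first inequality of Lemma A.2 now gives (6).

Since $\frac12\min\{1,t^2\}\le\bar\ell(t)\le t^2$, the second inequality gives (7) for $\hat f$. To pass to $f_\infty$, combine (25) with
$$
\min\{1,(s+t)^2\}\le2\min\{1,s^2\}+2\min\{1,t^2\}. \qquad ∎
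$$

## E Proofs for Section 5

**Proof of Proposition 5.1.** Let $\Gamma_j=v_j(b\odot v_j)^T$, and let $\mathcal T$ be the linear map with $\mathcal T\mathbf e_j=\Gamma_j$. By (11),
$$
(J_0\mathcal T)_{ij}=\gamma_0\,\frac{\langle v_j,z_i^0\rangle}{\sqrt m}\cdot\frac{\langle b\odot v_j,g_i\rangle}{\sqrt m},\qquad(\mathcal T^T\mathcal T)_{ij}=\langle v_i,v_j\rangle^2 .
$$
The width assumption makes $n\tau^2/m$ a sufficiently small multiple of $\kappa^2$. By Lemma B.3, both matrices have off-diagonal entries $O(\tau^2/m)$. The diagonal of the first is at least $\gamma_0\kappa^2$, and that of the second is at most one.

Hence the least singular value of $J_0\mathcal T$ is at least $\gamma_0\kappa^2/2$, and $\|\mathcal T\|\le2$. For every $a\in\mathbb R^n$,
$$
\|J_0^Ta\|\ge\tfrac12\|\mathcal T^TJ_0^Ta\|\ge c\kappa^2\|a\|.
$$
Thus $\lambda_{\min}(H(0))\ge c\kappa^4$. ∎

**Proof of Corollary 5.2.** Take $\lambda_0=c\theta^8/\tau^4$ from Proposition 5.1. By Theorem 4.1, it suffices to show that $B\le C$ w.h.p. for each separated sample.

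The number $\|z_i^0\|$ is the same function, for every $i$, of the standard Gaussian pair $(A_0,W^Tx_i)$. By the argument for (9), this function is $C$-Lipschitz on $\{\|V_0\|\le q,\ \|W^Tx_i\|\le2\sqrt m\}$. Extend it to a $C$-Lipschitz function on the whole space. Gaussian concentration then gives $\max_i|s_i-s_1|\le C\sqrt{\tau/m}$ w.h.p.

Let $\beta(w)=\langle w,x_*\rangle$ and $\Gamma=\vec\beta\,b^T/m$, so that $\|\Gamma\|_F\le C$ w.h.p. Apply Lemma B.2 to $\beta$ and to the constant function $1$. By (11),
$$
(J_0\Gamma)_i=\Upsilon(s_i)\,y_i+O(\tau/\sqrt m),\qquad\Upsilon(s):=\gamma_0\,\mathbb E[\zeta\psi_s(\zeta)]\;\mathbb E\chi_s(\zeta).
$$
The function $\Upsilon$ is $C$-Lipschitz on $[c,C]$. It is at least $\gamma_0/8$, because $\mathbb E[\zeta\psi_s(\zeta)]=\mathbb E\psi_s'(\zeta)\ge1/4$ and $\chi_s\ge1/2$. Therefore $\|y-J_0\Gamma/\Upsilon(s_1)\|\le C\tau\sqrt{n/m}$. Since $\|H(0)^{-1/2}J_0\|=1$,
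$$
B=\|H(0)^{-1/2}y\|\le C+C\tau\sqrt{\frac n{m\lambda_0}}\le C. \qquad ∎
$$

**Proof of Proposition 5.3.** We may assume $m\ge\tau^3/\delta^2$, since otherwise the width condition fails. W.h.p. $\|A_0\|\le C(K_0)\sqrt m$ (Vershynin, 2018, Theorem 4.4.5). Hence (8)–(12) and (17) hold with $q=1/4$, by the same proofs. W.h.p. we also have $\max_i\|\phi_i\|_\infty\le C\sqrt\tau$. We replace (14) by a leave-one-neuron-out argument.

Fix $(r,i)$, and let $\bar z$ be the initial equilibrium at $x_i$ with coordinate $r$ held at zero. It is defined whenever the other rows of $V_0$ form a matrix of norm at most $1/4$. It does not depend on row $r$, and $\|\bar z\|\le\frac43\|\phi_i\|$. On (8), contraction gives $\|z_i^0-\bar z\|\le\frac43|h_{ri}^0|$. Thus $\bar h=(V_0\bar z)_r+\phi_{ri}$ satisfies
$$
\tfrac23|h_{ri}^0|\le|\bar h|\le\tfrac43|h_{ri}^0| .
$$

The conditional sub-Gaussian tail of $\bar h$ gives $\max_{r,i}|h_{ri}^0|\le C\sqrt\tau$ w.h.p. Let $\mathcal G$ be the intersection of the events so far. On $\mathcal G$ we have $\|\bar z\|_\infty\le C\sqrt\tau$ and $\|\bar z\|\ge c\sqrt m$. These two conditions do not involve row $r$.

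Condition on $W$ and the other rows, with these conditions satisfied. By the Berry–Esseen theorem, $\bar h$ is within Kolmogorov distance $C\|\bar z\|_\infty/\|\bar z\|\le C\sqrt{\tau/m}$ of a Gaussian of variance at least $c$. Hence
$$
\mathbb P(\mathcal G,\ |h_{ri}^0|\le s)\le Cs\qquad(s\ge\sqrt{\tau/m}).
$$

Apply Markov's inequality at $O(\tau)$ dyadic scales. With probability at least $1-\delta$, the event $\mathcal G$ holds and, for all such $s$, at most $Cnms\tau/\delta$ pairs satisfy $|h_{ri}^0|\le s$. By (9), at most $Cn\rho^2/s^2$ further pairs contribute to (17). Cauchy–Schwarz and the choice $s=(\epsilon^2\delta)^{1/3}\ge\sqrt{\tau/m}$ give
$$
\|J-J_0\|^2\le Cn\epsilon^2+Cn\tau\Big(\frac{s\tau}\delta+\frac{\epsilon^2}{s^2}\Big)\le Cn\tau^2(\epsilon/\delta)^{2/3}.
$$
Under the stated width condition, this is at most $\lambda_0/64$ for $\rho=5B+1$. Appendices C and D now apply with this bound in place of (5). ∎
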